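\documentclass[12pt]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}[theorem]{LEMMA}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{EXAMPLE}
\newtheorem{corol}[theorem]{Corollary}

\let\vect=\vec
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\proj}[2]{\mathtt{proj}_{#1}(#2)}
\newcommand{\mlrf}{M\ensuremath{\Phi}RF\xspace}
\newcommand{\mlrfs}{M\ensuremath{\Phi}RFs\xspace}
\newcommand{\slc}{\ensuremath{\mathit{SLC}}\xspace}

\title{Multiphase-Linear Ranking Functions and\\
Transition Elimination: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
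\maketitle

\begin{abstract}
Multiphase ranking functions (\mlrfs) certify termination by a tuple of
linear functions that take turns in measuring progress. Ben-Amram,
Dom\'enech and Genaim characterized their existence for loops given by one
conjunction of non-strict linear constraints. Their operator $F$ deletes a
transition if it decreases some linear function that is nonnegative on the
enabled states. They showed that a rational or real loop $\Q$ has a \mlrf of
depth $d$ iff $F^d(\Q)=\emptyset$. We give a short proof of this theorem,
using only Farkas' lemma, once, and the fact that projections of polyhedra
are polyhedra. The original proof relies on the equivalence of multiphase
and nested ranking functions. Here that equivalence is a by-product, as are
the authors' linear feasibility test for depth $d$ and the fact that fixed
points of $F$ are recurrent sets. A further short argument gives the theorem
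for integer loops, with $F$ applied to the integer hull.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A termination proof usually exhibits a \emph{ranking function}, a measure of
the program state that drops at every step and cannot drop forever. Once a
class of programs and a class of measures are fixed, one would like to know
exactly which programs have such a proof.

The programs considered here are \emph{single-path linear-constraint loops}
(\slc loops), whose transitions $(\vec{x},\vec{x}')$ form a polyhedron $\Q$.
We borrow the running example of~\cite{BG17,BDG}:
\begin{equation}
\label{eq:loop}
\mathtt{while}~(x_1+x_3\ge 0)~\mathtt{do}~
x_1'=x_1+x_2,\; x_2'=x_2+x_3,\; x_3'=x_3-1 .
\end{equation}
In this loop $x_3$ always falls. This eventually makes $x_2$ fall, which in
turn makes $x_1$ fall. A \emph{multiphase ranking function} (\mlrf) records
such an argument as a tuple of linear functions, here
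$\tuple{x_3+1,x_2+1,x_1}$. The length of the tuple is its \emph{depth}.

Ben-Amram, Dom\'enech and Genaim~\cite{BDG} introduced an operator $F$ that
deletes from a loop every transition on which some linear function,
nonnegative on the enabled states, decreases. Their main result is that, over
the rationals or the reals,\footnote{This is Lemma~3.6 of~\cite{BDG}.
Statement numbers refer to the arXiv versions throughout.}
\begin{equation}
\label{eq:main}
\Q \text{ has a \mlrf of depth } d \quad\Longleftrightarrow\quad
F^d(\Q)=\emptyset .
\end{equation}
They also show that a nonempty fixed point of $F$ witnesses nontermination,
that $F^d(\Q)=\emptyset$ amounts to the infeasibility of an explicit linear
system, and that integer loops are covered by passing to the integer hull.
Genaim's recent decision procedure for affine loops~\cite{G26} starts
from~\eqref{eq:main}, which it quotes from~\cite{BDG}.

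In the original proof, both directions of~\eqref{eq:main} transform one
ranking function into another. From left to right, the \mlrf is first made
\emph{nested} by a theorem of Ben-Amram and Genaim~\cite[Theorem~3.4]{BG17},
whose proof adjusts the components one at a time inside an induction on the
depth. From right to left, a \mlrf for $F(\Q)$ is rebuilt into one for $\Q$,
again one component at a time~\cite[Lemma~3.4]{BDG}. Both constructions
repeatedly apply a consequence of Motzkin's transposition theorem, under
irredundancy conditions that have to be maintained.

Our proof needs neither construction. A transition
$(\vec{x},\vec{x}+\vec{y})$ is kept by $F$ exactly when the whole ray
$\vec{x}+t\vec{y}$, $t\ge0$, is enabled. Calling the solutions of the linear
system of~\cite{BDG} \emph{chains}, we argue in three steps.
\begin{enumerate}
\item A transition in the last phase decreases all components of the \mlrf.
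Far along its ray they are all negative, and such a state cannot be enabled.
So $F$ removes the last phase of any \mlrf, nested or not.
\item A chain plus $t$ times its own shift is a chain, shorter by one. Hence
the first transition of a chain of length $d$ survives $d$ applications
of~$F$.
\item If there is no chain of length $d$, the multipliers given by Farkas'
lemma yield a \mlrf of depth $d$ by an explicit formula.
\end{enumerate}
These steps form a cycle of implications, so they prove~\eqref{eq:main}, the
feasibility test and the theorem on nested functions together. The statements
are all due to~\cite{BDG,BG17}, and our contribution is the proof. The
description of $F$ by rays appears, in terms of recession cones,
in~\cite{BDG,G26}. A calculation very close to the third step is used by
Karimov, Ouaknine and Worrell~\cite{KOW26} to exclude slowly growing runs.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:op} treats the
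operator $F$, the first step, and recurrent sets. Section~\ref{sec:dp}
completes the proof and then turns to integer loops.
Section~\ref{sec:conc} concludes with a comparison to related work.

\section{Preliminaries}
\label{sec:prelim}

We use the definitions of~\cite{BDG} and work over $\rats$. Everything that
does not concern integer points holds over $\mathbb{R}$ with the same proofs.

\subsection{Polyhedra}

A \emph{polyhedron} $\mathcal{P}$ is the solution set of a finite system
$M\vec{z}\le\vec{b}$ with rational coefficients. We write $I(\mathcal{P})$ for
its set of integer points and $\mathcal{P}_I$ for their convex hull, the
\emph{integer hull}. We rely on three textbook facts, the last only for
integer loops.
\begin{itemize}
\item The projection of a polyhedron onto some of its coordinates is a
polyhedron~\cite[Section~12.2]{Sch86}.
\item (Farkas' lemma) If $M\vec{z}\le\vec{b}$ has no solution, then some row
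vector $\vect{\lambda}\ge0$ satisfies $\vect{\lambda}M=0$ and
$\vect{\lambda}\vec{b}=-1$~\cite[Corollary~7.1e]{Sch86}.
\item The integer hull of a polyhedron is a
polyhedron~\cite[Theorem~16.1]{Sch86}.
\end{itemize}

\subsection{Single-Path Linear-Constraint Loops}

A \slc loop over $n$ variables is a polyhedron
\[
\Q=\{(\vec{x},\vec{x}')\in\rats^{2n}\mid A\vec{x}+A'\vec{x}'\le\vec{c}\},
\]
where the system contains both the guard and the update. Its points
$\vec{x}''=(\vec{x},\vec{x}')$ are the \emph{transitions}. The projections of
$\Q$ onto the first and last $n$ coordinates are denoted by
$\proj{\vec{x}}{\Q}$ and $\proj{\vec{x}'}{\Q}$. A state is \emph{enabled} in
$\Q$ if it lies in $\proj{\vec{x}}{\Q}$. When the variables range over the
integers, the transitions are the points of $I(\Q)$.

\subsection{Multi-Phase Ranking Functions}

Linear functions may have a constant term. For
$\rho(\vec{x})=\vect{a}\cdot\vec{x}+b$ put
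$\Delta\rho(\vec{x}'')=\rho(\vec{x})-\rho(\vec{x}')$. If
$\vec{x}''=(\vec{x},\vec{x}+\vec{y})$, then
$\Delta\rho(\vec{x}'')=-\vect{a}\cdot\vec{y}$, and so
\begin{equation}
\label{eq:ray}
\rho(\vec{x}+t\vec{y})=\rho(\vec{x})-t\,\Delta\rho(\vec{x}'')
\qquad\text{for all } t .
\end{equation}

\begin{definition}
\label{def:mlrf}
A tuple $\tuple{\rho_1,\dots,\rho_d}$ of linear functions is a \emph{\mlrf of
depth $d$} for $T\subseteq\rats^{2n}$ if each $\vec{x}''\in T$ has an index
$i\in\{1,\dots,d\}$ with
\begin{align}
\Delta\rho_j(\vec{x}'')&\ge1 \quad\text{for } 1\le j\le i, \label{eq:m1}\\
\rho_i(\vec{x})&\ge0, \label{eq:m2}\\
\rho_j(\vec{x})&\le0 \quad\text{for } 1\le j<i. \label{eq:m3}
\end{align}
The least such $i$ is the \emph{phase} of $\vec{x}''$.
\end{definition}

In particular, $T$ has a \mlrf of depth $0$ iff it is empty. A \mlrf of depth
$d\ge1$ is \emph{nested}~\cite{LH15,BG17} if, with $\rho_0\equiv0$, every
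transition satisfies $\rho_d(\vec{x})\ge0$ and
$\Delta\rho_i(\vec{x}'')+\rho_{i-1}(\vec{x})\ge1$ for $1\le i\le d$.

\subsection{Recurrent Sets}

A set $S\subseteq\Q$ is \emph{recurrent} if
$\proj{\vec{x}'}{S}\subseteq\proj{\vec{x}}{S}$. Each transition of $S$ can then
be followed by another, so a nonempty recurrent set yields an infinite run.

\section{Eliminating transitions}
\label{sec:op}

We begin with the operator $F$ and its geometric meaning.

\begin{definition}[\cite{BDG}]
\label{def:op}
For a \slc loop $\Q$, let $F(\Q)$ be the set of those $\vec{x}''\in\Q$ such that
$\Delta\rho(\vec{x}'')\le0$ for every linear function $\rho$ that is nonnegative
on $\proj{\vec{x}}{\Q}$.
\end{definition}

In~\cite{BDG} the condition is imposed on generators of the cone of these
functions. This defines the same set, since $\Delta\rho$ depends linearly on
$\rho$.

\begin{lemma}
\label{lem:ray}
A transition $(\vec{x},\vec{x}+\vec{y})\in\Q$ belongs to $F(\Q)$ iff
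$\vec{x}+t\vec{y}$ is enabled in $\Q$ for all $t\ge0$. Moreover, $F(\Q)$ is a
polyhedron.
\end{lemma}

\begin{proof}
Describe $\proj{\vec{x}}{\Q}$ by linear inequalities $g_1\ge0,\dots,g_l\ge0$. If
the transition is in $F(\Q)$, it satisfies $\Delta g_i\le0$ for all $i$. If it
satisfies these inequalities, then by~\eqref{eq:ray} the ray is enabled. If
the ray is enabled, then by~\eqref{eq:ray} no function that is nonnegative on
$\proj{\vec{x}}{\Q}$ decreases on the transition, so it is in $F(\Q)$. The three
conditions are thus equivalent, and the second defines a polyhedron.
\end{proof}

Hence the iterates $F^k(\Q)$, where $F^0(\Q)=\Q$, are again \slc loops.

\subsection{Removing the last phase}

\begin{lemma}
\label{lem:drop}
If $\tuple{\rho_1,\dots,\rho_d}$ is a \mlrf for $\Q$ and $d\ge1$, then
$\tuple{\rho_1,\dots,\rho_{d-1}}$ is a \mlrf for $F(\Q)$.
\end{lemma}

\begin{proof}
It suffices to show that no $(\vec{x},\vec{x}+\vec{y})\in F(\Q)$ has phase $d$.
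If one does, then by~\eqref{eq:m1} and~\eqref{eq:ray} all of
$\rho_1,\dots,\rho_d$ are negative at $\vec{x}+t\vec{y}$ for large $t$. By
Lemma~\ref{lem:ray}, $\Q$ has a transition from that state, and it
violates~\eqref{eq:m2} for every $i$.
\end{proof}

\begin{example}
Take Loop~\eqref{eq:loop} with the \mlrf $\tuple{x_3+1,x_2+1,x_1}$. The last
component is negative at the enabled state $(-1,0,1)$, so it is not among the
functions tested in Definition~\ref{def:op}. The last phase disappears all
the same: $F(\Q)$ is $\Q\wedge x_2\ge1$, and there $x_1$ increases.
\end{example}

\subsection{Fixed points and recurrent sets}

\begin{corol}
\label{cor:rec}
A polyhedron $\mathcal{S}\subseteq\Q$ with $F(\mathcal{S})=\mathcal{S}$ is
recurrent. In particular, if $F^{k+1}(\Q)=F^k(\Q)\ne\emptyset$ for some $k$,
then $\Q$ is nonterminating.
\end{corol}

\begin{proof}
Apply Lemma~\ref{lem:ray} to $\mathcal{S}$ and take $t=1$.
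\end{proof}

\section{\mlrfs and chains of displacements}
\label{sec:dp}

Following~\cite{BDG}, we now describe a transition by its source $\vec{x}$ and
its displacement $\vec{y}=\vec{x}'-\vec{x}$. With $P=A+A'$ and $N=A'$, the loop
becomes the \emph{displacement polyhedron}
\[
\R=\{(\vec{x},\vec{y})\mid P\vec{x}+N\vec{y}\le\vec{c}\}.
\]

\begin{definition}
A \emph{chain of length $k\ge0$} is a sequence
$\vec{z}_0,\dots,\vec{z}_{k+1}\in\rats^n$ such that
\begin{equation}
\label{eq:chain}
P\vec{z}_0+N\vec{z}_1\le\vec{c},\qquad
P\vec{z}_i+N\vec{z}_{i+1}\le\vec{0}\quad(1\le i\le k).
\end{equation}
\end{definition}

This is the system denoted by $\R'_k$ in~\cite[Section~5]{BDG}. We number its
blocks of inequalities $0,\dots,k$.

\subsection{Rational loops}

Two lemmas remain. One says what follows when a chain exists, and the other
what follows when none does.

\begin{lemma}
\label{lem:shift}
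If $\vec{z}_0,\dots,\vec{z}_{k+1}$ is a chain of length $k$, then
$(\vec{z}_0,\vec{z}_0+\vec{z}_1)\in F^k(\Q)$.
\end{lemma}

\begin{proof}
We argue by induction. For $k=0$ the claim is block $0$ of~\eqref{eq:chain}.
Let $k\ge1$ and $t\ge0$. Adding $t$ times block $i+1$ to block $i$, for
$0\le i<k$, shows that
\[
\vec{z}_0+t\vec{z}_1,\quad \vec{z}_1+t\vec{z}_2,\quad\dots,\quad
\vec{z}_k+t\vec{z}_{k+1}
\]
is a chain of length $k-1$. By the induction hypothesis,
$\vec{z}_0+t\vec{z}_1$ is enabled in $F^{k-1}(\Q)$ for every $t\ge0$, and the case
$t=0$ gives $(\vec{z}_0,\vec{z}_0+\vec{z}_1)\in F^{k-1}(\Q)$. Now apply
Lemma~\ref{lem:ray} to $F^{k-1}(\Q)$.
\end{proof}

\begin{lemma}
\label{lem:farkas}
If there is no chain of length $d$, then $\Q$ has a \mlrf of depth $d$, which
is nested if $d\ge1$.
\end{lemma}

\begin{proof}
Farkas' lemma gives row vectors $\vect{\lambda}_0,\dots,\vect{\lambda}_d\ge0$,
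one for each block of~\eqref{eq:chain}, with
\[
\vect{\lambda}_0\vec{c}=-1,\qquad
\vect{\lambda}_0P=0,\qquad
\vect{\lambda}_iN+\vect{\lambda}_{i+1}P=0\ \ (0\le i<d),\qquad
\vect{\lambda}_dN=0 .
\]
For $0\le i\le d$ define
\begin{equation}
\label{eq:formula}
\rho_i(\vec{x})=1+\vect{\lambda}_i(\vec{c}-P\vec{x}),
\end{equation}
so that $\rho_0\equiv0$. Let $\vec{x}''=(\vec{x},\vec{x}+\vec{y})\in\Q$.
Multiplying $P\vec{x}+N\vec{y}\le\vec{c}$ by $\vect{\lambda}_i$ gives
$\rho_i(\vec{x})-\vect{\lambda}_iN\vec{y}\ge1$. The term
$-\vect{\lambda}_iN\vec{y}$ equals
$\vect{\lambda}_{i+1}P\vec{y}=\Delta\rho_{i+1}(\vec{x}'')$ for $i<d$, and
vanishes for $i=d$. Thus
\begin{equation}
\label{eq:nested}
\rho_i(\vec{x})+\Delta\rho_{i+1}(\vec{x}'')\ge1\quad(0\le i<d),
\qquad \rho_d(\vec{x})\ge1 .
\end{equation}
For $d=0$ this reads $0\ge1$, so $\Q$ is empty, as required. For $d\ge1$, take
the least $i$ with $\rho_i(\vec{x})>0$. Then $1\le i\le d$,
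conditions~\eqref{eq:m2} and~\eqref{eq:m3} hold by the choice of $i$,
and~\eqref{eq:m1} follows from~\eqref{eq:nested}. So
$\tuple{\rho_1,\dots,\rho_d}$ is a \mlrf, and by~\eqref{eq:nested} it is nested.
\end{proof}

\begin{theorem}
\label{thm:main}
For a \slc loop $\Q$ over the rationals or the reals, and any $d\ge0$, the
following are equivalent:
\begin{enumerate}
\item[(a)] $\Q$ has a \mlrf of depth $d$;
\item[(b)] $F^d(\Q)=\emptyset$;
\item[(c)] there is no chain of length $d$.
\end{enumerate}
For $d\ge1$ they are also equivalent to the existence of a nested \mlrf of
depth $d$.
\end{theorem}

\begin{proof}
Given (a), $d$ applications of Lemma~\ref{lem:drop} show that the empty tuple
is a \mlrf for $F^d(\Q)$, which is (b). Lemma~\ref{lem:shift} shows that (b)
implies (c). Lemma~\ref{lem:farkas} shows that (c) implies (a), with a nested
\mlrf when $d\ge1$.
\end{proof}

Theorem~\ref{thm:main} and Corollary~\ref{cor:rec} justify both answers of the
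algorithm of~\cite{BDG}, which iterates $F$ and stops if the set becomes empty
or stable. It reaches the empty set iff a \mlrf exists, and the number of
applications of $F$ is then the optimal depth. If it stops at a nonempty set,
that set is recurrent.

\begin{example}
For Loop~\eqref{eq:loop}, $\R$ is given by $x_1+x_3\ge0$ and
$\vec{y}=(x_2,x_3,-1)$. The sequence $(0,1,0)$, $(1,0,-1)$, $(0,-1,0)$,
$(-1,0,0)$ is a chain of length $2$, so there is no \mlrf of depth $2$. Chains
of length $3$ are refuted by the multipliers for which
$\vect{\lambda}_i(\vec{c}-P\vec{x}-N\vec{y})$, for $i=0,1,2,3$, is
\[
-1-y_3,\qquad x_3-y_2,\qquad (x_2-y_1)+(-1-y_3),\qquad x_1+x_3 .
\]
Formula~\eqref{eq:formula} sets $\vec{y}=\vec{0}$ in these expressions and adds
$1$. It gives $\rho_0\equiv0$ and the nested \mlrf
$\tuple{x_3+1,\;x_2,\;x_1+x_3+1}$.
\end{example}

\subsection{Integer loops}

The integer version~\cite[Lemma~3.8]{BDG} is derived there from the theorem
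that $I(\Q)$ and $\Q_I$ have \mlrfs of the same
depths~\cite[Section~5]{BG17}. We prove it directly, by using a chain to
produce integer transitions of higher and higher phase.

\begin{theorem}
\label{thm:int}
For a \slc loop $\Q$ with rational coefficients and any $d\ge0$, the set
$I(\Q)$ has a \mlrf of depth $d$ iff $F^d(\Q_I)=\emptyset$.
\end{theorem}

\begin{proof}
Since $I(\Q_I)=I(\Q)$, we may assume $\Q=\Q_I$. If $F^d(\Q)=\emptyset$, then
Theorem~\ref{thm:main} gives a \mlrf of depth $d$ for $\Q$, and hence for its
subset $I(\Q)$.

Conversely, let $\tuple{\rho_1,\dots,\rho_d}$ be a \mlrf for $I(\Q)$, where
$\rho_j(\vec{x})=\vect{a}_j\cdot\vec{x}+b_j$. By Theorem~\ref{thm:main} it is
enough to rule out a chain $\vec{z}_0,\dots,\vec{z}_{d+1}$. Suppose there is
one. The integer points of $\R$ correspond to those of $\Q$, so
$(\vec{z}_0,\vec{z}_1)$ is a convex combination
$\sum_s\alpha_s(\vec{x}_s,\vec{y}_s)$ of finitely many integer points of $\R$.
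Choose a positive integer $t$ that exceeds every $\rho_j(\vec{x}_s)$ and makes
every $t\vec{z}_i$ an integer vector. For $0\le k\le d$ put
\[
(\vec{x}_{s,k},\vec{y}_{s,k})=(\vec{x}_s,\vec{y}_s)
 +\sum_{i=1}^{k}t^i(\vec{z}_i,\vec{z}_{i+1}),
\qquad
\vec{u}_k=\sum_{i=0}^{k}t^i\vec{z}_{i+1}.
\]
By~\eqref{eq:chain}, each $(\vec{x}_{s,k},\vec{y}_{s,k})$ is an integer point of
$\R$, so it represents a transition of $I(\Q)$ and has a phase. Also
\begin{equation}
\label{eq:avg}
\sum_s\alpha_s\vec{y}_{s,k}=\vec{u}_k,\qquad
\vec{x}_{s,k+1}=\vec{x}_s+t\vec{u}_k\qquad(0\le k<d).
\end{equation}

We claim that the phase of $(\vec{x}_{s,k},\vec{y}_{s,k})$ exceeds $k$ for all
$s$. This is trivial for $k=0$. Assume it for some $k<d$, and let
$1\le j\le k+1$. By~\eqref{eq:m1}, $\vect{a}_j\cdot\vec{y}_{s,k}\le-1$ for all
$s$. By~\eqref{eq:avg}, $\vect{a}_j\cdot\vec{u}_k\le-1$, and therefore
$\rho_j(\vec{x}_{s,k+1})\le\rho_j(\vec{x}_s)-t<0$ for all $s$.
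By~\eqref{eq:m2}, the phase of $(\vec{x}_{s,k+1},\vec{y}_{s,k+1})$ is not $j$.
This proves the claim. For $k=d$ it gives a phase greater than $d$, a
contradiction.
\end{proof}

\section{Conclusions}
\label{sec:conc}

We have derived the characterization~\eqref{eq:main} from the description of
$F$ by rays and a cycle of three short lemmas. Theorem~\ref{thm:main} contains
Lemmas~3.6 and~5.5 of~\cite{BDG} and Theorem~3.4 of~\cite{BG17}.
Theorem~\ref{thm:int} and Corollary~\ref{cor:rec} give Lemmas~3.8 and~3.9
of~\cite{BDG}.

The savings have two sources. Lemma~\ref{lem:drop} applies to a \mlrf as it is
given, so no normal form is required. Lemma~\ref{lem:shift} passes from the
iterates of $F$ to a single linear system, so no \mlrf has to be lifted from
$F(\Q)$ to $\Q$. That lemma is one inclusion of~\cite[Lemma~5.4]{BDG}, an exact
description of $F^k(\Q)$ that is obtained by commuting recession cones with
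projections. The shift argument avoids this, and the other inclusion is not
needed.

Several ingredients have precedents. That $F$ keeps the transitions whose
displacement is a recession direction of the enabled states is shown
in~\cite[Section~5]{BDG} and stated in~\cite[Section~3.1]{G26}. Witnesses made
of points and rays are used against linear ranking functions in~\cite{BG14}.
As we recall it, the conference version of~\cite{BDG} also reads chains as
witnesses against a given depth, starting from the case $d=1$ of the argument
in Lemma~\ref{lem:drop}. Nested ranking functions, their synthesis by linear
programming, and the observation that they are multiphase are due to Leike
and Heizmann~\cite{LH15}. For $d=1$, the conditions on the multipliers in
Lemma~\ref{lem:farkas} are essentially those of Podelski and
Rybalchenko~\cite{PR04}. The closest precedent for general $d$ is the proof of
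Theorem~12 in~\cite{KOW26}. It applies Farkas' lemma to~\eqref{eq:chain}, with
$k=n$ and $\vec{z}_{n+1}=\vec{0}$, and extracts functions that satisfy
inequalities like the first group in~\eqref{eq:nested}, in order to show that
no run is sub-exponential.

The iteration of $F$ may go on forever, so Theorem~\ref{thm:main} does not by
itself decide whether a \mlrf of some depth exists. Genaim~\cite{G26} solves
this problem for affine loops, and Zhao, Zhao and Gan~\cite{ZZG26} report that
it is coNP-complete for general \slc loops. We use neither result, and we have
not compared our argument with the proofs in~\cite[Section~5]{ZZG26}.

\end{document}
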